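\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\e}{\varepsilon}
\newcommand{\one}{\mathbf 1}
\newcommand{\ii}{\mathrm i}
\newcommand{\dc}{\mathrm{dc}}
\newcommand{\rr}{\mathrm r}
\newcommand{\cT}{\mathcal T}
\newcommand{\cB}{\mathcal B}
\newcommand{\cO}{\mathcal O}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\re}{Re}

\begin{document}
\title{Supervised Hybrid Angle Control and Global Stability of Stiffly Coupled Multi-Machine AC/DC Grids with One Small Converter per Area}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies non-synchronous hybrid ac/dc grids in which each ac area is a network of machines actuated by one interlinking converter. The areas obey the nonlinear swing equations with governors and quasi-static lines. They are assumed to be stiffly coupled: damping, loading, losses and turbine bandwidth are of order $\e$ relative to the lines, with $\e$ below a non-explicit threshold that depends on the grid. In this regime we prove that a power modulation of order $\e$ at one bus steers \emph{every} state of an area to its operating point. This holds for every connected topology, every converter location and all positive machine data. The order $\e$ is optimal for lossless areas that admit a stable loop flow, and such loop flows remain stable under hybrid angle control alone. Next, we show that a model-free random dither of order $\sqrt\e$ can replace the planned modulation. Finally, for consistent references and converter ratings of these orders, we conclude that hybrid angle control with one supervisor per area makes the hybrid grid globally asymptotically stable, almost surely in the case of the dither.
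\end{abstract}

\section{Introduction}
High-voltage dc networks increasingly tie together ac areas that are not synchronized with one another. The interlinking converter (ILC) is then often the only fast actuator of its area, and one wants to know how much global stability it can provide. Tayyebi and D\"orfler \cite{TD} proved that hybrid angle control (HAC) \cite{HAC} gives almost global asymptotic stability when each area is aggregated into one sufficiently damped center-of-inertia (COI) machine. They left open the case in which the areas are resolved into distributed generators.

That case has new obstacles. Machines can slip poles against each other, and a meshed area can settle in a stable loop flow that is protected by a winding number \cite{JK,CDAJ}. The converter acts at one bus, possibly far from the loop. The stability results that we know for hybrid grids with general ac networks are local or concern linearized models \cite{WL,SG}. Global results for swing-type networks, such as \cite{SEO}, give convergence to the set of equilibria without selecting the desired one.

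Controllability theory does not close this gap. A conservative drift and a bracket condition give controllability on compact manifolds \cite{Lobry}. This survives sufficiently small perturbations \cite{Sussmann}, but the argument does not compare their size with the input bound. Oscillator networks have been shown to be controllable from a few nodes with unbounded inputs, either for suitably distinct polynomial couplings \cite{CE} or under a graph condition that, for one input, admits only a path \cite{CEHR}.

We solve the multi-machine problem for the swing model in the stiffly coupled regime, which is the regime that motivates COI aggregation. Let the line capacities of an area be proportional to $K$, with fixed machines and loads and with conductances at most of order $\sqrt K$. For large $K$, one converter with power headroom of order $\sqrt K$ recovers the area from every state (Theorem~\ref{th:steer}). This is a vanishing fraction of the capacity of a single line, and no genericity assumption is needed. If the area is lossless and admits a loop flow, no controller succeeds with headroom of smaller order (Theorem~\ref{th:local}). An explicit random dither of order $K^{3/4}$ restores coherency without any planning (Theorem~\ref{th:dither}). Combining these maneuvers with HAC gives global stability of the hybrid grid (Theorem~\ref{th:main}).

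The main step shows that a failure of these estimates would produce, as $K\to\infty$, an invariant measure of the undamped controlled network that avoids the synchronous states. A bracket computation then excludes such a measure. Several ingredients have precedents. Gibbs measures are used to prove controllability in \cite{Hairer,CEHR}, and volume estimates are used for fully actuated flows in \cite{CNS,BIN}. Neighbors are separated by a Vandermonde argument in \cite{CE}. The balance of $\sqrt\e$ noise against $\e$ damping is analyzed in \cite{BL}, for white noise and under a bracket condition at every point. Our dither uses the switching rate of the zig-zag process \cite{BFR}, and our supervisor is in the spirit of \cite{AB,Prieur}.

\section{Hybrid AC/DC Grid Model Description}
We consider $n$ ac areas, each attached by one ILC to a common dc network. The area index $j$ is omitted where possible. The letters $c,C$ denote positive constants that are independent of the parameter $\e$ below and may change from line to line. ``For small $\e$'' means for all $\e>0$ below a threshold that depends on the fixed data.

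\subsection{Dynamic non-synchronous AC grids}
An area has $N$ machines with angles $\theta\in\mathbb T^N$ and frequencies $\omega\in\mathbb R^N$, measured in a frame that rotates at the nominal frequency of that area. With $T\in\mathbb R^N$ the scaled deviation of the turbine powers from their schedule, the state $x=(\theta,\omega,T)$ obeys
\begin{subequations}\label{eq:area}
\begin{align}
\dot\theta&=\omega,\\
M\dot\omega&=-\nabla U(\theta)-\e G(\theta)+\e(P+T-D\omega)+p\,e_1,\label{eq:swing}\\
\tau\dot T&=-\e(\kappa\omega+T).
\end{align}
\end{subequations}
The inertias $M$, dampings $D$, turbine time constants $\tau$ and governor gains $\kappa$ are arbitrary positive diagonal matrices. The scheduled net injection $P$ may depend on $\e$ but is bounded. The ILC injects the power $p$ at an arbitrary machine, labeled $1$. The lines are described by
\[
U(\theta)=\sum_{k<l}a_{kl}\big(1-\cos(\theta_k-\theta_l)\big),\qquad
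G_k(\theta)=\sum_l G_{kl}\big(1-\cos(\theta_k-\theta_l)\big).
\]
The capacities $a_{kl}=a_{lk}\ge0$ define a connected graph without self-loops. The conductances $G_{kl}=G_{lk}$ are arbitrary on its edges and zero elsewhere. The area is \emph{lossless} if $G=0$.

To interpret $\e$, start from the physical model
\[
M\ddot\theta=-K\nabla U-\sqrt K\,G+P+T-D\dot\theta+pe_1,\qquad \tau\dot T=-\kappa\dot\theta-T.
\]
Put $\e=K^{-1/2}$ and take $(\sqrt K t,\e T,\e P,p/K)$ as the new $(t,T,P,p)$. This gives \eqref{eq:area}. Hence the powers $\e$ and $\sqrt\e$ correspond to physical powers $\sqrt K$ and $K^{3/4}$, and the time $1/\e$ corresponds to a physical time of order one.

\subsection{Interlinking DC-AC converters}
Each ILC has a constant modulation magnitude and an inductive tie to machine $1$. Let $v$ be its dc voltage, $\theta_{\mathrm c}$ its modulation angle and $\delta=\theta_{\mathrm c}-\theta_1$. The ILC draws the dc current $b\sin\delta$ and injects
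\begin{equation}\label{eq:ilc}
p=b\,v\sin\delta .
\end{equation}
Thus $b>0$ is its current rating. The angle $\theta_{\mathrm c}$ is the only control input. It is a software variable and may be reset.

\subsection{Dynamic DC interconnections}
The dc lines, sources and capacitors are modeled as in \cite{TD}:
\begin{equation}\label{eq:dc}
\begin{aligned}
L_\dc\dot i_{\mathrm n}&=-B^\top v-R_\dc i_{\mathrm n},\\
\tau_\dc\dot i_{\mathrm g}&=i_\rr-\kappa_\dc(v-v_\rr)-i_{\mathrm g},\\
C_\dc\dot v&=Bi_{\mathrm n}+i_{\mathrm g}-G_\dc v-(b_j\sin\delta_j)_{j=1}^n .
\end{aligned}
\end{equation}
Here $B$ is the incidence matrix of an arbitrary graph. The other matrices are positive diagonal, and the references $v_{\rr,j}$ are positive. These data do not depend on $\e$.

\section{Supervised Hybrid Angle Control and Stability Analysis}
We first determine what HAC achieves alone. We then show that one converter can recover its area from any state, and finally we close the loop.

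\subsection{Hybrid angle control for interlinking converters}
In the rotating frame, HAC \cite{HAC,TD} with gains $\eta\ge0$ and $\gamma>0$ reads
\begin{equation}\label{eq:hac}
\dot\theta_{\mathrm c}=\eta\hat v-\gamma\sin(\hat\delta/2),\qquad \hat v=v-v_\rr,\quad\hat\delta=\delta-\delta_\rr .
\end{equation}

A \emph{well} is a local minimum $\theta^\circ$ of $U$ on $\{\theta_1=0\}$ with nonsingular Hessian. The origin is a well by connectivity, and we call every other well a \emph{loop flow}. For example, a ring of $N\ge5$ equal lines has the loop flow $\theta_k^\circ=2\pi(k-1)/N$. We consider loop flows in lossless areas only.

Apply the implicit function theorem to rows $2,\dots,N$ of \eqref{eq:swing}. For small $\e$, each well continues to an equilibrium $(\theta^\e,0,0)$ with
\[
\theta^\e=\theta^\circ+O(\e),\qquad p=p^\star:=\e\one^\top\big(G(\theta^\e)-P\big)=O(\e).
\]
The \emph{operating point} of the area is the equilibrium obtained from $\theta^\circ=0$. In a lossless area all wells have the same $p^\star$. We write $u=p-p^\star$ and call a bound on $|u|$ the \emph{headroom}. Stability and convergence are understood modulo a common rotation of the angles of each area.

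\begin{assumption}[Ratings and consistent references]\label{as}
The ratings are $b_j=\beta_j\e^\alpha$ with fixed $\beta_j>0$ and $\alpha\in\{1,\frac12\}$. The angles $\delta_{\rr,j}\in[-\frac\pi6,\frac\pi6]$ satisfy $b_jv_{\rr,j}\sin\delta_{\rr,j}=p_j^\star$. The reference $i_\rr$ makes $v_\rr$ the stationary voltage of \eqref{eq:dc} at $\delta=\delta_\rr$.
\end{assumption}

Let $z=(\hat i_{\mathrm n},\hat i_{\mathrm g},\hat v)$ be the deviation from this stationary dc state, and let $\Delta=\sin\delta-\sin\delta_\rr$. For
\[
V_\dc=\tfrac12\big(\hat i_{\mathrm n}^\top L_\dc\hat i_{\mathrm n}+\hat i_{\mathrm g}^\top\tau_\dc\kappa_\dc^{-1}\hat i_{\mathrm g}+\hat v^\top C_\dc\hat v\big)
\]
the internal cross terms cancel, and
\begin{equation}\label{eq:Vdc}
\dot V_\dc\le-c|z|^2+C\textstyle\sum_jb_j^2\Delta_j^2 .
\end{equation}
Hence there is a constant $C_0$ such that, whatever the angles do, after a finite time
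\begin{equation}\label{eq:band}
|z|\le C_0\e^\alpha .
\end{equation}

Near a well, write $\theta=\theta^\e+\phi+\vartheta\one$ with $\one^\top M\phi=0$. Let $\bar\omega=\one^\top M\omega/\one^\top M\one$ be the COI frequency, so that $\tilde\omega:=\omega-\bar\omega\one=\dot\phi$. Put $y=(\phi,\omega,T)$ and
\[
\Pi=U(\theta)-U(\theta^\e)-\nabla U(\theta^\e)^\top\phi,\qquad
V=\Pi+\tfrac12\omega^\top M\omega+\tfrac12T^\top\tau\kappa^{-1}T+\sigma\e\,\phi^\top M\omega .
\]

\begin{lemma}[Local energy function]\label{lem:V}
There are $\sigma,\phi_0>0$ such that, for small $\e$ and $|\phi|\le\phi_0$,
\begin{equation}\label{eq:V}
c|y|^2\le V\le C|y|^2,\qquad \dot V\le-c\e|y|^2+u(\omega_1+\sigma\e\phi_1).
\end{equation}
\end{lemma}
\begin{proof}
Let $d_U=\nabla U(\theta)-\nabla U(\theta^\e)$ and $d_G=G(\theta)-G(\theta^\e)$. For small $\phi_0$, both $\Pi$ and $\phi^\top d_U$ are comparable to $|\phi|^2$. This gives the first claim. From $M\dot\omega=-d_U-\e d_G+\e(T-D\omega)+ue_1$ and $\one^\top\nabla U=0$ we obtain
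\begin{align*}
\dot V={}&-\e\big(\omega^\top D\omega+T^\top\kappa^{-1}T+\omega^\top d_G\big)
+\sigma\e\big(\tilde\omega^\top M\tilde\omega-\phi^\top d_U\big)\\
&+O(\e^2|y|^2)+u(\omega_1+\sigma\e\phi_1).
\end{align*}
Either $G=0$, or $\theta^\circ=0$ and the Jacobian of $G$ vanishes at $\theta^\circ$. In both cases $|d_G|\le C(\phi_0+\e)|\phi|$. Choose $\sigma$ with $2\sigma M\preceq D$, and then choose $\phi_0$ small.
\end{proof}

Sublevel sets of $V$ are always taken inside $\{|\phi|\le\phi_0\}$. We take $\phi_0$ so small that, for a loop flow, this set excludes the operating point. Choose $\ell>0$, independent of $\e$, such that $V\le\ell$ implies $|y|<\min\{\phi_0,1,\gamma/8\}$. Define
\[
S=bv_\rr\int_{\delta_\rr}^{\delta}(\sin\delta'-\sin\delta_\rr)\,d\delta',\qquad
\cB=\big\{(x,\delta):|\hat\delta|<\tfrac\pi6,\ V+S<\ell\big\}.
\]

\begin{theorem}[Local stability and persistence of loop flows]\label{th:local}
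The following hold for small $\e$.
\begin{enumerate}
\item[(a)] Let Assumption~\ref{as} hold, and select in each area the origin or, if the area is lossless, any well. If ILC $j$ runs HAC, then $\cB_j$ is forward invariant as long as \eqref{eq:band} holds. If all ILCs run HAC, the selected equilibrium is exponentially stable and attracts every solution that stays in all $\cB_j$.
\item[(b)] If a lossless area has a loop flow, there are $r_0>0$, independent of $\e$, and a nonempty open set of states from which no input with $|u|\le r_0\e$ gives convergence to the operating point.
\end{enumerate}
In particular, by (a), HAC alone is not almost globally stabilizing if a lossless area has a loop flow.
\end{theorem}
\begin{proof}
(a) On the closure of $\cB$ we have $|\delta|\le\pi/3$. Hence $\Delta/\hat\delta\in[\frac12,1]$, and $S$ is comparable to $b\hat\delta^2$. Moreover,
\[
u=bv_\rr\Delta+b\hat v\sin\delta,\qquad b|\sin\delta|\le C\e+b|\hat\delta|,\qquad
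\dot S=bv_\rr\Delta\big(\eta\hat v-\gamma\sin\tfrac{\hat\delta}2-\omega_1\big).
\]
The terms $bv_\rr\Delta\omega_1$ cancel in $\dot V+\dot S$. Using \eqref{eq:V}, $|y|\le1$, $\e\le Cb$ and Young's inequality, we get
\begin{align}
\dot V+\dot S&\le-c\big(\e|y|^2+b\hat\delta^2\big)+C\big(b|\hat\delta||\hat v|+\e|y||\hat v|+\e b|\hat\delta||y|\big)\notag\\
&\le-c\big(\e|y|^2+b\hat\delta^2\big)+Cb\hat v^2.\label{eq:VS}
\end{align}
Assume \eqref{eq:band}. Where $V+S=\ell$, the last expression is at most $-c\e\ell+C\e^{3/2}<0$. Where $|\hat\delta|=\pi/6$, we have $|\omega_1|+\eta|\hat v|<\gamma/4<\gamma\sin(\pi/12)$, so $|\hat\delta|$ decreases. This proves invariance. By \eqref{eq:Vdc}, \eqref{eq:VS} and $b_j\to0$, the function $\mathcal V=V_\dc+\sum_j(V_j+S_j)$ satisfies $\dot{\mathcal V}\le-c\e\mathcal V$ while all areas are in their sets $\cB_j$. The remaining claims follow.

(b) By \eqref{eq:V}, $\dot V\le-c\e|y|^2+Cr_0\e|y|$. For small $r_0$ this is negative on $\{V=\ell\}$, so the set $\{V<\ell\}$ around the loop flow is forward invariant.
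\end{proof}

\subsection{Recovery of an area by one converter}
In this subsection we consider one area with a measurable input $u$, and $V$ refers to the operating point. The total and the relative energy are
\[
W=U+\tfrac12\omega^\top M\omega+\tfrac12T^\top\tau\kappa^{-1}T,\qquad H=U+\tfrac12\tilde\omega^\top M\tilde\omega .
\]
Thus $H=0$ exactly when all machines have the same angle and frequency. Since $U$ and $G$ are bounded, $|u|\le r\e$ implies
\begin{equation}\label{eq:W}
\dot W=-\e\big(\omega^\top D\omega+T^\top\kappa^{-1}T\big)+\e\omega^\top(P-G)+p\omega_1\le-c\e W+C\e(1+r^2).
\end{equation}
So the compact set $\{W\le R\}$ is forward invariant and is reached in finite time, provided that $R$ exceeds a constant depending on $r$ but not on $\e$. We first show that it suffices to make $H$ small.

\begin{lemma}[Settling]\label{lem:settle}
There is $h>0$ with the following property. For all $R,\ell>0$ there is $t_1>0$ such that, for small $\e$, every solution with $u=0$ that starts in $\{H\le h,\,W\le R\}$ converges to the operating point and satisfies $V<\ell$ for $t\ge t_1/\e$.
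\end{lemma}
\begin{proof}
Only the constants written $C_R$ depend on $R$. By \eqref{eq:W}, $W$ stays bounded. Hence $\xi=T-\bar\omega D\one$ satisfies $|\xi|\le C_R$ and $|\dot\xi|\le C_R\e$. Put $E=|\phi|^2+|\tilde\omega|^2$ and
\[
V_1=\Pi+\tfrac12\tilde\omega^\top M\tilde\omega+\sigma\e\phi^\top M\tilde\omega-\e\phi^\top\xi .
\]
Since $T-D\omega=\xi-D\tilde\omega$, the terms $\e\tilde\omega^\top\xi$ cancel in $\dot V_1$. While $|\phi|\le\phi_0$, the computation in Lemma~\ref{lem:V} gives
\[
cE-C_R\e\le V_1\le CE+C_R\e,\qquad\dot V_1\le-c\e E+C_R\e^2 .
\]
Therefore $E(t)\le CE(0)e^{-c\e t}+C_R\e$. Modulo rotation, $U$ vanishes only at the origin, which is a well. So for small $h$, $H\le h$ implies $E(0)\le C(h+\e^2)$. We can thus choose $h$, independently of $R$, such that $|\phi|<\phi_0$ for all $t$.

Next, $V_2=\frac12(\one^\top M\one)\bar\omega^2+\frac12T^\top\tau\kappa^{-1}T$ satisfies $\dot V_2\le-c\e V_2+C\e E$. Hence $|y|^2\le C_R(e^{-c\e t}+\e)$, which yields $t_1$. Convergence follows from \eqref{eq:V}.
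\end{proof}

Symmetric machines may move in unison whatever the input does. To handle this we use a class of models that is closed under merging machines. A \emph{generalized area} is a system
\begin{equation}\label{eq:gen}
\begin{aligned}
\dot\theta_k&=\omega_k,\qquad \tau_m\dot T_m=-\e(\kappa_m\omega_k+T_m)\quad(m\in I_k),\\
M_k\dot\omega_k&=\sum_l\im\big(Y_{kl}e^{\ii(\theta_l-\theta_k)}\big)+\e\Big(q_k+\sum_{m\in I_k}T_m-D_k\omega_k\Big)+u\,1_{\{k=1\}} .
\end{aligned}
\end{equation}
Here $q=O(1)$, and $Y_{kl}=a_{kl}+O(\e)\in\mathbb C$ on the edges of a connected graph, with $Y_{kl}=0$ elsewhere. Machine $k$ has a finite set $I_k$ of governors with distinct time constants. The model \eqref{eq:area} has this form with $Y_{kl}=a_{kl}+\ii\e G_{kl}$. We define $U,W,H$ as before and write \eqref{eq:gen} as
\[
\dot x=X(x)+ug,\qquad X=f+\e F,\qquad g=M_1^{-1}\partial_{\omega_1},
\]
where $f$ is the conservative field $\dot\theta=\omega$, $M\dot\omega=-\nabla U$, $\dot T=0$. Vector fields act on functions as derivations.

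Fix $\bar u>0$. The fields $X\pm\bar ug$ are analytic and globally Lipschitz. A point is \emph{reachable} from $x$ if it is obtained by following these two fields forward in time with finitely many switches. Allowing both time directions gives the \emph{orbit} $\cO(x)$. We use two standard facts.
\begin{enumerate}
\item[(F1)] If a measurable input with $|u|\le\bar u$ steers $x$ into an open set, then this set contains a reachable point. Indeed, $g$ is constant, so the solution depends continuously on $\int_0^tu$ in the uniform norm.
\item[(F2)] If the Lie algebra generated by $X$ and $g$ has full rank at $x$, then the set reachable from $x$ has nonempty interior \cite{Krener}.
\end{enumerate}
Call a point \emph{regular} if, for every machine $w$, the numbers
\[
\zeta_{wk}=Y_{kw}e^{-\ii\theta_k}/M_k,\qquad k\text{ a neighbor of }w,
\]
are pairwise distinct. In the next two lemmas $\e$ is small or zero, so these numbers are nonzero. For $\e=0$ we delete the constant variable $T$.

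\begin{lemma}[Rank condition]\label{lem:rank}
The Lie algebra generated by $X$ and $g$ has full rank at every regular point.
\end{lemma}
\begin{proof}
On the open set of regular points, let $\mathfrak M$ consist of the combinations of elements of the Lie algebra with smooth complex coefficients. It is closed under brackets and contains $\partial_{\omega_1}$. Suppose that $\partial_{\omega_w}\in\mathfrak M$, and write $\zeta_k=\zeta_{wk}$. Sums over $k$ run over the neighbors of $w$, and sums over $m$ run over $I_w$.

The bracket $[\partial_{\omega_w},X]$ shows that the constant field $J=\partial_{\theta_w}-\e\sum_m\kappa_m\tau_m^{-1}\partial_{T_m}$ lies in $\mathfrak M$. Modulo multiples of $\partial_{\omega_w}$,
\begin{align*}
\mathrm{ad}_JX&\equiv\textstyle\sum_k\re(\zeta_ke^{\ii\theta_w})\partial_{\omega_k}+\e^2\sum_m\kappa_m\tau_m^{-2}\partial_{T_m},\\
\mathrm{ad}_J^2X&\equiv-\textstyle\sum_k\im(\zeta_ke^{\ii\theta_w})\partial_{\omega_k},\qquad
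\mathrm{ad}_J^3X\equiv-\sum_k\re(\zeta_ke^{\ii\theta_w})\partial_{\omega_k}.
\end{align*}
If $\e>0$, then $\mathfrak M$ contains $\sum_m\kappa_m\tau_m^{-d}\partial_{T_m}$ for $d=2$, and for all $d\ge2$ by further brackets with $X$. The $\tau_m$ are distinct, so $\mathfrak M$ contains each $\partial_{T_m}$. For $\e>0$ and for $\e=0$ it follows that $\partial_{\theta_w}\in\mathfrak M$.

Put $A_d=\sum_k\zeta_k^d\partial_{\omega_k}$. The formulas for $\mathrm{ad}_J^2X$ and $\mathrm{ad}_J^3X$ give $A_1\in\mathfrak M$. Since $X$ is affine in $\omega$ and $\zeta_k$ depends only on $\theta_k$,
\[
[A_1,[A_d,X]]=-\sum_k\frac{\partial\zeta_k^{d+1}}{\partial\theta_k}\,\partial_{\omega_k}=\ii(d+1)A_{d+1}.
\]
Thus $A_d\in\mathfrak M$ for all $d\ge1$. The $\zeta_k$ are distinct and nonzero, so inverting a Vandermonde matrix gives $\partial_{\omega_k}\in\mathfrak M$ for every neighbor $k$. By connectivity, $\mathfrak M$ contains all coordinate fields.
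\end{proof}

\begin{lemma}[Merging]\label{lem:merge}
For every $x$, either a regular point is reachable from $x$, or there are machines $k\ne l$ such that $\omega_k=\omega_l$ and $\theta_k-\theta_l$ is a constant of size $O(\e)$ on $\cO(x)$. In the second case, the motion on $\cO(x)$ is described by a generalized area with $N-1$ machines and the same input.
\end{lemma}
\begin{proof}
Choose a reachable point $x'$ at which the largest number of the differences $\zeta_{wk}-\zeta_{wl}$ is nonzero. Suppose that one difference vanishes at $x'$ but not on all of $\cO(x')=\cO(x)$. Along some finite sequence of flows from $x'$, it is then a nonzero analytic function of the durations. Hence it is nonzero for some arbitrarily small positive durations. The differences that were nonzero at $x'$ remain so, which contradicts the choice of $x'$.

So either $x'$ is regular, or $\zeta_{wk}=\zeta_{wl}$ on $\cO(x)$ for some $w$ and $k\ne l$. In the second case $\theta_k-\theta_l=\arg(Y_{kw}/Y_{lw})=O(\e)$ on $\cO(x)$, and differentiation gives $\omega_k=\omega_l$. Add the two swing equations, eliminate $\theta_l$, and add the governors of $k$ and $l$ that have equal time constants. The new data $M,D,a,\kappa$ are sums of the old ones, and the graph stays connected. The angle offset changes the couplings by $O(\e)$. The two terms of a line between $k$ and $l$ sum to a constant $O(\e)$, which is absorbed in $\e q$.
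\end{proof}

After at most $N-1$ mergers we arrive at a \emph{reduction} in which a regular point is reachable. The data $(M,D,a,\kappa,\tau)$ of the reductions of a given area form a finite list, and their $O(\cdot)$ constants are uniform. The relative energy of a reduction differs from that of the original area by $O(\e)$.

\begin{corollary}[Invariant sets of the undamped area]\label{cor:inv}
For $\e=0$, every nonempty closed union of orbits $\Sigma$ contains the point $(\theta,\omega)=(0,0)$.
\end{corollary}
\begin{proof}
We use induction on $N$. Suppose that the second case of Lemma~\ref{lem:merge} occurs for some $x\in\Sigma$. Then the closure of $\cO(x)$ lies in $\Sigma\cap\{\theta_k=\theta_l,\omega_k=\omega_l\}$ and is a closed union of orbits of the merged area. It contains $(0,0)$ by induction. Otherwise, and always for $N=1$, every orbit in $\Sigma$ has an interior point by Lemma~\ref{lem:rank} and (F2). The flows are diffeomorphisms, so these orbits are open. Thus $\Sigma$ is open and closed, and hence is the whole space.
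\end{proof}

We return to $\e>0$. Let $\nu$ be the probability measure with density proportional to $e^{-W}$. We have $\dv f=0$, $fW=0$ and $gW=\omega_1$. With $Q=\dv F-FW$, it follows that
\begin{equation}\label{eq:div}
\dv(e^{-W}X)=\e Qe^{-W},\qquad \dv(e^{-W}g)=-\omega_1e^{-W}.
\end{equation}
Here $Q=\omega^\top D\omega+T^\top\kappa^{-1}T+O(1+|\omega|)$. So there are $c_1,c_2>0$, independent of $\e$, with
\begin{equation}\label{eq:Q}
Q\ge c_1W-c_2 .
\end{equation}
For $h>0$, define the open target set
\[
\cT=\{H<h,\ W<R_0\},\qquad R_0=1+(8+c_2)/c_1 .
\]

\begin{lemma}[Almost invariant measures meet the target]\label{lem:meas}
For any $h>0$, there is no sequence of probability measures $\mu_i$ such that $\mu_i(\cT)=0$, $\int W\,d\mu_i\le R_0-1$ and
\begin{equation}\label{eq:lim}
\int f\lambda\,d\mu_i\to0,\qquad\int(g\lambda-\omega_1\lambda)\,d\mu_i\to0\qquad\text{for all }\lambda\in C_c^\infty .
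\end{equation}
\end{lemma}
\begin{proof}
Since $W$ is proper, a subsequence converges weakly to a probability measure $\mu$. It satisfies $\mu(\cT)=0$ and $\int W\,d\mu<R_0$. Taking $\lambda=e^W\chi$ in \eqref{eq:lim} gives
\[
\int\big((f\pm g)\chi\big)\,e^W d\mu=0\qquad\text{for all }\chi\in C_c^\infty .
\]
Apply this to $\chi$ composed with the flow of $f\pm g$. It shows that $e^W\mu$ is invariant under these flows in both time directions, and so is the support of $\mu$.

This support contains a point $(\theta,\omega,T_0)$ with $W<R_0$. The flows fix $T$, so Corollary~\ref{cor:inv} applies to the slice of the support at $T_0$. Hence the support contains $(0,0,T_0)$. This point lies in the open set $\cT$, which contradicts $\mu(\cT)=0$.
\end{proof}

In the following statements, $h$ is the constant of Lemma~\ref{lem:settle}.

\begin{theorem}[Recovery with headroom of order $\e$]\label{th:steer}
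For every area \eqref{eq:area} there is $r_1>0$ such that the following holds for small $\e$. From every state, some input with $|u|\le r_1\e$ makes the solution converge to the operating point. Moreover, the infimum $t_\cT(x)$ of the times in which such inputs can steer $x$ into $\cT$ satisfies
\begin{equation}\label{eq:moment}
\int e^{\e t_\cT}\,d\nu\le2 .
\end{equation}
\end{theorem}
\begin{proof}
\emph{Step 1: the bound \eqref{eq:moment}.} We prove it for any $h>0$, uniformly over generalized areas with fixed $(M,D,a,\kappa,\tau)$ and fixed $O(\cdot)$ constants. If it fails, there is a sequence of such areas with $\e\to0$, headroom $\bar u=r\e$ and $r\to\infty$, along which the integral exceeds $2$.

The function $t_\cT$ is upper semicontinuous because $\cT$ is open. Choose $L<\infty$ such that $\psi=\exp(\e\min\{t_\cT,L\})$ has $\int\psi\,d\nu\ge2$, and put
\[
\rho=\psi-1,\qquad Z=\int\rho\,d\nu\ge1,\qquad\mu=\rho\nu/Z .
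\]
Then $\mu(\cT)=0$ and $\int\psi\,d\nu\le2Z$.

Let $\lambda\in C_c^\infty$ with $|\lambda|\le1$, and let $\Phi_t$ be the flow of $X_\lambda=X+\bar u\lambda g$. Its trajectories respect the headroom, so $t_\cT\le t+t_\cT\circ\Phi_t$ for $t\ge0$. Hence
\[
\rho\circ\Phi_t-\rho\ge-\e t\psi .
\]
Multiply by $\chi e^{-W}$ with $0\le\chi\in C_c^\infty$ and integrate. Change variables in the first term, divide by $t$ and let $t\downarrow0$. This gives
\[
\int\rho\,\dv(\chi e^{-W}X_\lambda)\,dx\le\e\int\chi\psi e^{-W}dx .
\]
The function $\rho$ is bounded and $e^{-W}$ has Gaussian decay. So by cutting off, the inequality extends to smooth $\chi$ with values in $[0,2]$ that equal $1$ outside a compact set. For these $\chi$, \eqref{eq:div} yields
\begin{equation}\label{eq:key}
\int\Big[X_\lambda\chi+\chi\big(\e Q+\bar u(g\lambda-\omega_1\lambda)\big)\Big]d\mu\le4\e .
\end{equation}
Use \eqref{eq:key} with the pair $(\chi,\lambda)$ replaced by $(1,0)$, $(1,\pm\lambda)$ and $(1\pm\lambda,0)$. Together with \eqref{eq:Q}, we obtain
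\[
\int W\,d\mu\le\frac{4+c_2}{c_1},\qquad
\Big|\int(g\lambda-\omega_1\lambda)\,d\mu\Big|\le\frac{4+c_2}{r},\qquad
\Big|\int X\lambda\,d\mu\Big|\le(4+2c_2)\e .
\]
Since $X\lambda-f\lambda=O(\e)$ uniformly, this contradicts Lemma~\ref{lem:meas}.

\emph{Step 2: every initial state.} Choose $r_1$ such that Step 1 applies, with $h/2$ in place of $h$, to the area and all its reductions. Choose $R$ from \eqref{eq:W} for $r=r_1$. From any state, $u=0$ leads to a point $x$ with $W\le R$.

By Lemma~\ref{lem:merge}, the motion on $\cO(x)$ is described by a reduction in which a regular point is reachable. By Lemma~\ref{lem:rank} and (F2), the reachable set of the reduction has positive volume. By Step 1, it contains a point that can be steered into the target of the reduction. By (F1), this can be done with $u=\pm r_1\e$, and hence within $\cO(x)$. The original area then has $H<h/2+O(\e)<h$ and $W\le R$. Now set $u=0$ and apply Lemma~\ref{lem:settle}.
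\end{proof}

For small $\e$ the operating point lies in $\cT$, so every state can be steered into $\cT$. The inputs that do so depend on the model. The following \emph{dither} does not. Let $u=\bar us$, where the sign $s\in\{-1,1\}$ flips at random with rate
\begin{equation}\label{eq:rate}
\Lambda(x,s)=1+\max\{0,\bar us\omega_1\}.
\end{equation}
It uses only the frequency at the converter bus. By \eqref{eq:W} its paths are bounded, so flips do not accumulate.

\begin{theorem}[Model-free recovery with headroom of order $\sqrt\e$]\label{th:dither}
For every area \eqref{eq:area} there is $r_2>0$ such that, for small $\e$, the dither with $\bar u=r_2\sqrt\e$ reaches $\cT$ almost surely from every initial state. If the initial state has law $\nu$ and the initial sign is independent and uniform, the hitting time satisfies $\mathbb E\,e^{\e t_\cT}\le2$.
\end{theorem}
\begin{proof}
Let $\bar\nu$ be this initial law of $(x,s)$, and write $\chi^-(x,s)=\chi(x,-s)$. By \eqref{eq:div} and $\Lambda-\Lambda^-=\bar us\omega_1$, the adjoint of the generator with respect to $\bar\nu$ is
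\[
\mathcal L^*\chi=-X\chi-\bar us\,g\chi-\e Q\chi+\Lambda^-(\chi^--\chi).
\]
Let $\Psi$ be a bounded Borel function, $\Psi_t$ its value along the process started at $(x,s)$, and $0\le\chi\in C_c^\infty$. Then
\begin{equation}\label{eq:short}
\begin{aligned}
\lim_{t\downarrow0}\frac1t\int\chi\,(\mathbb E\Psi_t-\Psi)\,d\bar\nu&=\int\Psi\,\mathcal L^*\chi\,d\bar\nu,\\
\liminf_{t\downarrow0}\frac1t\int\chi\,\mathbb E(\Psi_t-\Psi)^2\,d\bar\nu&\ge\int\chi\,(\Psi^--\Psi)^2\,d\bar\nu .
\end{aligned}
\end{equation}
To see this, condition on the number of flips in $[0,t]$. On the support of $\chi$, one flip has probability $t\Lambda+o(t)$ and more flips have probability $O(t^2)$. The transport term is differentiated by a change of variables. The terms with the factor $t\Lambda$ converge because composition with a flow is continuous in $L^1_{\mathrm{loc}}$. For the second line, keep only the paths with one flip and use $\Lambda\ge1$.

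Suppose that the moment bound fails for every $r_2$. Then it fails along a sequence with $\bar u=r\sqrt\e$, $r\to\infty$ and $\bar u\to0$. Choose $L$ such that $\psi(x,s)=\mathbb E_{x,s}\exp(\e\min\{t_\cT,L\})$ has $\int\psi\,d\bar\nu\ge2$, and put
\[
\rho=\psi-1,\qquad Z=\int\rho^2d\bar\nu\ge1,\qquad\mu=\rho^2\bar\nu/Z .
\]
Then $\mu$ vanishes on $\cT$, and $\int\rho\psi\,d\bar\nu\le Z+\sqrt Z\le2Z$. The Markov property gives $\mathbb E\rho_t-\rho\ge-\e t\psi$, and hence
\[
\mathbb E\rho_t^2-\rho^2\ge\mathbb E(\rho_t-\rho)^2-2\e t\rho\psi .
\]
Apply \eqref{eq:short} and cut off as before. For smooth $\chi$ with values in $[0,2]$ that equal $1$ outside a compact set, we get
\begin{equation}\label{eq:key2}
\frac1Z\int\chi(\rho^--\rho)^2d\bar\nu-\int\mathcal L^*\chi\,d\mu\le8\e .
\end{equation}

The choice $\chi=1$ and \eqref{eq:Q} give $\int W\,d\mu\le R_0-1$ and $\int(\rho^--\rho)^2d\bar\nu\le(8+c_2)\e Z$. For a bounded function $\varphi$ of $x$ alone, the Cauchy--Schwarz inequality then gives
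\begin{equation}\label{eq:odd}
\Big|\int s\varphi\,d\mu\Big|=\frac1{2Z}\Big|\int s\varphi\,(\rho-\rho^-)(\rho+\rho^-)\,d\bar\nu\Big|\le C\sqrt\e\,\sup|\varphi| .
\end{equation}
Now let $\lambda\in C_c^\infty$ be a function of $x$ with $|\lambda|\le1$. The choices $\chi=1\pm\lambda$ and $\chi=1\pm s\lambda$ in \eqref{eq:key2} show that the $\mu$-integrals of
\begin{align*}
\mathcal L^*\lambda&=-X\lambda-\bar us\,g\lambda-\e Q\lambda,\\
\mathcal L^*(s\lambda)&=-\bar u(g\lambda-\omega_1\lambda)-s\big[X\lambda+(2+\e Q+\bar u|\omega_1|)\lambda\big]
\end{align*}
are at most $(8+c_2)\e$ in absolute value. The first line gives $\int f\lambda\,d\mu\to0$. The second line and \eqref{eq:odd} give
\[
\int(g\lambda-\omega_1\lambda)\,d\mu=O(\sqrt\e/\bar u)=O(1/r)\to0 .
\]
The $x$-marginals of $\mu$ contradict Lemma~\ref{lem:meas}. This proves the moment bound.

Finally, fix a small $\e$ with $r_1\e\le\bar u$, and a forward invariant sublevel set of $W$ that contains the initial state. By Theorem~\ref{th:steer} and (F1), each $(x,s)$ in this set is led into $\cT$ by some finite sequence of flips. The same is true for nearby states and nearby flip times. The rate \eqref{eq:rate} is bounded above and below on the set. By compactness, the probability of reaching $\cT$ within some fixed time is bounded below uniformly. The Markov property gives almost sure arrival.
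\end{proof}

\subsection{Closed-loop analysis}
Let $\cB$ be the set of Theorem~\ref{th:local} around the operating point, and let $t_1$ be given by Lemma~\ref{lem:settle} for $R_0$ and $\ell$. Each ILC has its own supervisor. It starts in HAC and keeps running HAC as long as $(x,\delta)\in\cB$. Whenever this test fails, it executes the following recovery.
\begin{enumerate}
\item \emph{Steer} until $x$ is in the closure of $\cT$, using planned inputs if $\alpha=1$ and the dither of Theorem~\ref{th:dither} if $\alpha=\frac12$.
\item \emph{Hold} $u=0$ for the time $t_1/\e$.
\item \emph{Reset} $\delta$ to $\delta_\rr$ and return to HAC.
\end{enumerate}
In the first two stages, the power $p^\star+u$ is requested by setting
\begin{equation}\label{eq:req}
\sin\delta=\frac{p^\star+u}{b\max\{v,v_\rr/2\}} .
\end{equation}

The planned inputs form a finite library. Take $R$ as in Step 2 of the proof of Theorem~\ref{th:steer}. Every point of $\{W\le R\}$ is steered into $\cT$ by a signal of positive duration with $|u|\le r_1\e$. The same signal works on a neighborhood of that point, so finitely many signals cover $\{W\le R\}$. The supervisor repeatedly plays a signal assigned to the current state, or $u=0$ for one time unit if $W>R$.

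\begin{theorem}[Main result: global asymptotic stability]\label{th:main}
Consider the hybrid grid \eqref{eq:area}--\eqref{eq:dc} under Assumption~\ref{as} and supervised HAC, with arbitrary gains $\eta_j\ge0$ and $\gamma_j>0$. Suppose that, for every area $j$,
\begin{equation}\label{eq:rating}
b_jv_{\rr,j}\ge2\big(|p_j^\star|+r^{(j)}\e^\alpha\big),
\end{equation}
where $r^{(j)}$ is the constant $r_1$ of that area if $\alpha=1$ and its constant $r_2$ if $\alpha=\frac12$. Then the following hold for small $\e$.
\begin{enumerate}
\item[(a)] For $\alpha=1$, the equilibrium with all areas at their operating points is globally asymptotically stable. Along every solution, each supervisor intervenes finitely many times.
\item[(b)] For $\alpha=\frac12$, this equilibrium is stable. From every initial state, almost surely, the interventions are finite in number and the solution converges to it.
\item[(c)] The order $\e$ in (a) is optimal. If a lossless area has a loop flow, no control that keeps its headroom below $r_0\e$ makes this equilibrium even almost globally attractive.
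\end{enumerate}
\end{theorem}
\begin{proof}
By \eqref{eq:rating}, the request \eqref{eq:req} is always feasible. The dc state is bounded by \eqref{eq:Vdc}, so $p$ is bounded, and the ac states are bounded by \eqref{eq:W}. Each recovery lasts at least $t_1/\e$, and the library is finite. Hence switching times do not accumulate, and solutions exist for all time.

After some time $t_0$, the bound \eqref{eq:band} holds, and so $v_j\ge v_{\rr,j}/2$. From then on, \eqref{eq:req} delivers the requested power exactly, whatever the other areas do. A steering stage that is in progress at $t_0$, or begins later, therefore ends in finite time. For $\alpha=1$ this follows from \eqref{eq:W} and the construction of the library. For $\alpha=\frac12$ it holds almost surely by Theorem~\ref{th:dither}.

By Lemma~\ref{lem:settle}, a holding stage that begins after $t_0$ ends with $V<\ell$. The reset then places the area in $\cB$, where it remains by Theorem~\ref{th:local}(a). Thus all ILCs eventually run HAC inside their sets $\cB_j$, and Theorem~\ref{th:local}(a) gives convergence. It also gives stability, because solutions that start near the equilibrium never trigger a supervisor. Part (c) is Theorem~\ref{th:local}(b).
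\end{proof}

\begin{remark}[Stability conditions]
Condition \eqref{eq:rating} involves only the data of area $j$, and the supervisors exchange no information. Any positive damping matrix is admitted, although $r_1$, $r_2$ and the threshold on $\e$ depend on it. That threshold cannot be uniform over networks. Indeed, let a lossless ring with $P=0$ and a loop flow be joined to the rest of its area by one lossless line of capacity at most $r_0\e$. Theorem~\ref{th:local}(b), applied to the ring with the line flow as its input, shows that no converter outside the ring can remove the loop flow.
\end{remark}

\begin{remark}[Implementation and limitations]
The constants $r_1,r_2$ and the threshold on $\e$ come from a compactness argument and are not explicit. The library is shown to exist but is not computed. The time bounds in Theorems~\ref{th:steer} and~\ref{th:dither} are averages over initial states, and \eqref{eq:moment} concerns the best input rather than the library. The dither needs only a local frequency, but the tests for $\cB$ and $\cT$ use measurements from the whole area. A recovery may pass through pole slipping, and protection systems are not modeled. Unlike \cite{TD}, we neglect the electromagnetic transients of ac lines and filters, so Theorem~\ref{th:main} does not contain the theorem proved there.
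\end{remark}

\section{Conclusions and Outlook}
For stiffly coupled multi-machine areas described by the swing equations, one interlinking converter per area suffices for global stability of the hybrid ac/dc grid, for every connected topology. Headroom of the order of the damping is sufficient, and it is necessary for lossless areas with loop flows. Open questions include explicit constants for given networks, heavily loaded areas, electromagnetic line dynamics, and whether a model-free rule can attain the optimal order $\e$.

\end{document}
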